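\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{framed}
\usepackage{hyperref}

\newcommand{\LTL}{\mathbf{LTL}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\Wone}{\mathsf{W[1]}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\scal}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{open}{Open problem}

\begin{document}

\title{The Approximation Threshold for Learning Temporal Formulas\\ with Eventually and Conjunction Is Linear}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well one can approximate a smallest formula of linear temporal logic (LTL), built from the eventually operator and conjunctions, that separates one positive word from $n$ negative words.
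For every $\varepsilon>0$ the ratio $\varepsilon n+O(1)$ is achievable in polynomial time, and no computable ratio $o(n)$ is, unless $\FPT=\Wone$.
Under the Exponential Time Hypothesis we obtain a nearly tight trade-off between time and ratio.
These results hold over three letters, and persist when disjunctions or the next operator are added.
With two positive words, the basic fragment is $\NP$-hard to approximate within $N^{1-\varepsilon}$, where $N$ is the total length of the words.
The previous lower bound was logarithmic in $n$ and needed an unbounded alphabet.
\end{abstract}

\section{Introduction}

This paper is about learning formulas of Linear Temporal Logic ($\LTL$) from examples.
We are given positive and negative words, and we look for a small formula which holds on the former and fails on the latter.
Finding a smallest one is $\NP$-hard for most fragments, so the question is how close to the minimum an efficient algorithm can get.
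For deterministic automata, Pitt and Warmuth~\cite{PW93} showed that even a polynomial in the minimum is out of reach.

\vskip1em
For temporal logic the question was raised by Fijalkow and Lagarde~\cite{FL21}.
For the fragment $\LTL(\F,\wedge)$ they gave an $n$-approximation algorithm, which rules out each of the $n$ negative words separately and takes the conjunction.
It runs in polynomial time when the number of positive words is bounded.
They also proved a logarithmic lower bound, for one positive word over an unbounded alphabet, and asked whether the ratio $O(\log n)$ can be achieved in polynomial time.
Behind this exponential gap lies a basic question: if one short formula explains all the negative examples, can an efficient learner do substantially better than explaining them one at a time?

\vskip1em
Later work has mostly concerned exact learning.
Mascle, Fijalkow and Lagarde~\cite{MFL} classified the fragments without until, and proved that learning $\LTL(\F,\wedge)$ is $\NP$-complete over three letters.
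Their inapproximability bound for this fragment is $(1-\varepsilon)\ln n$, again over an unbounded alphabet.
They also gave a $3$-approximation for $\LTL(\X,\wedge)$.
This corrects a logarithmic lower bound stated in~\cite{FL21}, from which the bound stated there for $\LTL(\F,\X,\wedge,\vee)$ was derived.
Bordais, Neider and Roy~\cite{BNR24} proved $\NP$-completeness for many sets of operators when the propositions are part of the input.

In a closely related setting, Fortin et al.~\cite{FKR23}, building on Fraser~\cite{Fra96}, showed that the mere existence of a separating formula without disjunctions is $\NP$-complete, and that it is polynomial for a bounded number of positive examples.
Hardness of existence precludes approximation for a reason which has nothing to do with size.
We work with one or two positive words, where a separating formula is easy to find and the only difficulty is to make it small.

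\vskip1em
\textbf{Our contributions.}
We show that treating the negative words a few at a time is essentially optimal.
\begin{itemize}
\item In Section~\ref{sec:subword} we study the shortest subword problem, which was introduced in~\cite{FL21} as an algorithmic tool.
We show that over two letters it simulates nested conjunctions and disjunctions, preserving the optimum up to scaling and a constant factor.

\item In Section~\ref{sec:one} we prove the main result, for one positive word and every fragment between $\LTL(\F,\wedge)$ and $\LTL(\F,\X,\wedge,\vee)$.
For words of length $\ell$, the ratio $n/r+O(1)$ is achievable in time $n\cdot\ell^{O(r)}$.
No computable ratio $o(n)$ is achievable in polynomial time unless $\FPT=\Wone$, and under the Exponential Time Hypothesis (ETH) the exponent $O(r)$ cannot be lowered to $o(r/\log^2 r)$.
Assuming only $\PP\neq\NP$ we exclude all polylogarithmic ratios, so the answer to the question of~\cite{FL21} is negative even for one positive word.

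\item In Section~\ref{sec:two} we show that with two positive words, $\LTL(\F,\wedge)$ is $\NP$-hard to approximate within $N^{1-\varepsilon}$, where $N$ is the total length of the words.
\end{itemize}
All lower bounds hold over three letters, and over two when $\X$ is available.
Section~\ref{sec:conclusions} contains the dual statements and two open problems.

The main lower bound uses no PCP theorem, and rests on two ideas.
The first is a dimension count: a set of $K$ partial solutions of an unsatisfiable constraint system can fool only $O(K)$ linear consistency checks in general position, where the constant depends on the number of constraints but not on the domain.
The second lets a single negative word perform such a check.
Subword matching has no evident way of guessing among alternatives, but if the instance is repeated many times it can try them in turn, and then most repetitions see no change of guess.

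\section{Preliminaries}

Positions in a word $w$ are numbered from $1$ to $|w|$, and $w(i)$ is the letter at position $i$.
We write $x\preceq w$, and call $x$ a subword of $w$, if $x$ is obtained from $w$ by deleting letters.
A run of $w$ is a maximal factor made of copies of one letter.

Formulas are built from letters using $\wedge$, $\vee$ and the temporal operators $\X$, $\F$, $\G$.
They are evaluated at positions of non-empty finite words:
\begin{itemize}
\item $w,i\models e$, for a letter $e$, if $w(i)=e$;
\item $w,i\models\X\phi$ if $i<|w|$ and $w,i+1\models\phi$;
\item $w,i\models\F\phi$ (respectively $\G\phi$) if $w,i'\models\phi$ for some (respectively every) $i'\in[i,|w|]$.
\end{itemize}
The word $w$ satisfies $\phi$ if $w,1\models\phi$.
The size $|\phi|$ is the number of nodes of the syntax tree, and $\LTL(Op)$ is the set of formulas whose operators belong to $Op$.
We call the four fragments with $\set{\F,\wedge}\subseteq Op\subseteq\set{\F,\X,\wedge,\vee}$ \emph{existential}.
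The \emph{small alphabet} of such a fragment is $\set{a,b}$ if $\X\in Op$, and $\set{a,b,c}$ otherwise.
(Over two letters $\LTL(\F,\wedge)$ is degenerate~\cite{FL21}.)

\paragraph*{The learning problem.}
For a fragment $\LL$ we consider the following problem.
\begin{framed}
\begin{tabular}{ll}
\textbf{INPUT}: & positive words $u_1,\dots,u_p$ and negative words $v_1,\dots,v_n$,\\
\textbf{OUTPUT}: & a formula of $\LL$, as small as possible, which is satisfied\\
& by every $u_i$ and by no $v_j$.
\end{tabular}
\end{framed}
The input is called a sample, and may contain repeated words.
A formula as above is separating, and $\opt$ is the least size of a separating formula.

\paragraph*{Parameters.}
Throughout, $n\ge1$ is the number of negative words, $\ell$ is the maximal length of a word in the sample, and $N$ is the sum of the lengths.
Logarithms are in base $2$.

\paragraph*{Approximation algorithms.}
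An algorithm has ratio $\rho$ if, whenever a separating formula exists, it returns one of size at most $\rho\cdot\opt$.
Our reductions only call it on samples which have a separating formula.

\section{The shortest subword problem}
\label{sec:subword}

For words $u,v_1,\dots,v_n$ over $\set{0,1}$, let $\sw$ be the least length of a word $w$ such that $w\preceq u$ and $w\not\preceq v_j$ for all $j$.
In this section we reduce a more flexible optimisation problem to the computation of $\sw$.

\subsection*{Tests}

Fix an ordered rooted tree whose leaves all have depth $h\ge1$, and an integer $Q\ge1$.
Each leaf $i$ carries a non-empty finite set $R_i$ of labels, and we let $R=\sum_i|R_i|$.
A \emph{choice} $\Lambda$ consists of a subset $\Lambda_i\subseteq R_i$ for each leaf.
Its weight is $|\Lambda|=\sum_i|\Lambda_i|$.
\emph{Tests} are conditions on choices, defined by induction.
\begin{itemize}
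\item A test at a leaf $i$ is either $\top$, which always holds, or a set $A\subseteq R_i$, which holds if $A\cap\Lambda_i\neq\emptyset$.
\item A test at an internal node is a disjunction of at least one and at most $Q$ \emph{terms}, where a term is a conjunction of one test at each child.
\end{itemize}
A \emph{system} consists of $n$ tests at the root.
We write $\omega$ for the least weight of a choice satisfying all of them, with $\omega=\infty$ if there is none.
Tests are monotone, so the cases $\omega=0$ and $\omega=\infty$ are detected by evaluating them on the empty choice and on the full choice.

\begin{theorem}\label{thm:simulation}
Given a system with $1\le\omega<\infty$, one can compute binary words $u,v_1,\dots,v_n$ and a positive integer $\kappa$ such that
\[
\kappa\,\omega/3\ \le\ \sw\ \le\ 2\kappa\,\omega,
\]
in time polynomial in $R\cdot((h+1)nQ)^h$.
\end{theorem}

The proof goes through automata with ordered states.

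\subsection*{Scanners}

A \emph{scanner} of length $L$ consists of totally ordered non-empty finite sets $Y_0,\dots,Y_L$, with $Y_0=\set{\mathsf{start}}$ and $Y_L=\set{0<1}$, and of maps
\[
\delta_t:Y_{t-1}\times\set{0,1}\to Y_t\qquad(t\in[1,L])
\]
which are non-decreasing for the lexicographic order, the state being compared first.
It reads an input $x\in\set{0,1}^L$ from left to right, beginning in $\mathsf{start}$, and accepts if it ends in state $1$.
Its width is $\max_t|Y_t|$.
The weight $\|x\|$ of an input is its number of ones.

\begin{lemma}\label{lem:words}
Consider $n$ scanners of length $L$ and width at most $W$ which accept a common input, and let $\mu$ be the least weight of such an input.
In time polynomial in $n,L,W$ one can compute binary words $u,v_1,\dots,v_n$ and a positive integer $M$ such that $M\mu\le\sw\le M(\mu+1)$.
\end{lemma}

\begin{proof}
Let $p=0^{2W+1}1^{W+1}0^{2W}$ and $M=L\cdot|p|$.
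For $e\in[0,M]^L$ we define
\[
w_e=1^{e_1}p\ 1^{e_2}p\cdots1^{e_L}p,
\]
and we let $x_e\in\set{0,1}^L$ have a one at position $t$ exactly when $e_t=M$.
We set $u=(1^Mp)^L$.

Fix one of the scanners, and identify each $Y_t$ with an initial segment of $[0,W-1]$.
The map $2y+\beta\mapsto\delta_t(y,\beta)$ is non-decreasing.
By repeating its last value we extend it to a non-decreasing map $g_t:[0,2W-1]\to[0,W-1]$.
Let $B_t$ be the word with $2W$ zeros and $W$ ones in which zero number $s+1$ is preceded by exactly $g_t(s)$ ones, for every $s\in[0,2W-1]$.
The word associated with the scanner is
\[
v=AB_1C\ AB_2C\cdots AB_LC,\qquad\text{where } A=(1^{M-1}010)^W\text{ and } C=(100)^W.
\]

We claim that $w_e\not\preceq v$ if and only if the scanner accepts $x_e$.
Match $w_e$ in $v$ greedily from the left.
The invariant is that, if the scanner is in state $y$ after $t-1$ steps on $x_e$, then the first $t-1$ blocks of $w_e$ consume exactly the first $t-1$ blocks of $v$ and $y$ copies of $1^{M-1}010$.
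This holds for $t=1$.
Let $\beta=x_e(t)$ and $y'=g_t(2y+\beta)$, which is the next state, and let us match $1^{e_t}p$.
\begin{itemize}
\item After $1^{e_t}$, exactly $2y+\beta$ of the $2W$ zeros of $A$ have been consumed.
\item Hence $0^{2W+1}$ ends on zero number $2y+\beta+1$ of $B_t$. At this point $y'$ of the $W$ ones of $B_t$ have been consumed.
\item Hence $1^{W+1}$ ends on one number $y'+1$ of $C$. At this point $2y'$ of the $2W$ zeros of $C$ have been consumed.
\item Hence $0^{2W}$ consumes the rest of $C$ and needs $2y'$ further zeros.
\end{itemize}
If $t<L$ these zeros consume exactly $y'$ copies of $1^{M-1}010$, which restores the invariant.
If $t=L$ there are no further zeros, so the matching fails if and only if $y'=1$.
This proves the claim.

If all scanners accept $x$, then for $e=Mx$ the word $w_e$ is a subword of $u$ and of no $v_j$, and its length is $M\|x\|+M$.
Conversely, let $w$ be a subword of $u$ and of no $v_j$.
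Fix an occurrence of $w$ in $u$, and let $e_t$ be the number of letters it uses in the $t$-th factor $1^M$.
Then $w\preceq w_e$, so $w_e$ is a subword of no $v_j$, and all scanners accept $x_e$.
Thus $|w|\ge M\|x_e\|\ge M\mu$.
\end{proof}

We now turn tests into scanners.
Let $T=(h+1)nQ$.
For a node $\nu$, let $R_\nu$ be the total number of labels at the leaves below $\nu$.

\begin{lemma}\label{lem:scanners}
Let $\nu$ be a node of height $s$.
With each test $\tau$ at $\nu$ one can associate a scanner $S_\tau$, of length $T^sR_\nu$ and width at most $2(2Q)^s$, such that:
\begin{enumerate}
\item for every choice $\Lambda$ below $\nu$ there is one input of weight $T^s|\Lambda|$ which is accepted by $S_\tau$ for all tests $\tau$ that $\Lambda$ satisfies;
\item if $S_{\tau_1},\dots,S_{\tau_n}$ all accept $x$, then some choice $\Lambda$ below $\nu$ satisfies $\tau_1,\dots,\tau_n$ and has weight at most $\|x\|/(hnQ)^s$.
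\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $s$.
At a leaf $i$, the input is the characteristic vector of $\Lambda_i$.
The scanner for a set $A$ has states $0<1$ and records whether it has seen a chosen label of $A$.
The scanner for $\top$ always moves to $1$.
The transitions are non-decreasing and both properties hold.

\vskip1em
Let $\nu$ be an internal node.
A \emph{round} is a word made of one segment for each child of $\nu$, the segment being an input for the scanners of that child.

The scanner of a term reads one round, running the scanners of its conjuncts one after the other.
It has an additional absorbing state, smaller than all others, which it enters when one of them rejects.
It accepts if it avoids this state.
Its transitions are non-decreasing.

Let $\tau$ be a disjunction of $q\le Q$ terms.
The scanner $S_\tau$ reads $T$ rounds.
Its states are the pairs $(i,y)$, where $i\in[1,q]$ and $y$ is a state of the scanner of term $i$ at the current point of the round.
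They are ordered lexicographically, and there is an absorbing least state $\bot$.
The initial state is $(q,\mathsf{start})$.
During a round the index $i$ is fixed and the scanner of term $i$ is run.
The last transition of the round is composed with the map
\[
(i,1)\mapsto(i,\mathsf{start}),\qquad(i,0)\mapsto(i-1,\mathsf{start}),\qquad\bot\mapsto\bot,
\]
where $(0,\mathsf{start})$ stands for $\bot$.
In the second case we say that the scanner \emph{drops}.
This map is non-decreasing on $\bot<(1,0)<(1,1)<(2,0)<\cdots$.
After the last round, $\bot$ is sent to $0$ and all other states to $1$.
So $S_\tau$ is a scanner.
If $W\ge2$ bounds the widths at the children, its width is at most $Q(W+1)+1\le2QW$.

\vskip1em
For the first property, form a round from the inputs given by the induction hypothesis, and repeat it $T$ times.
If $\Lambda$ satisfies term $i$ of $\tau$, then the scanner of this term accepts the round.
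So the index never goes below $i$, and $S_\tau$ accepts.

For the second property, each of the $n$ accepting scanners drops fewer than $Q$ times.
Hence there are at least $T-nQ=hnQ$ rounds in which none of them drops.
One of these rounds has weight at most $\|x\|/(hnQ)$.
For each $j$, this round is accepted by the scanner of some term of $\tau_j$.
At each child of $\nu$ these terms give $n$ tests, whose scanners all accept the segment of that child.
We apply the induction hypothesis to every child and put the resulting choices together.
This choice satisfies a term of each $\tau_j$, and its weight is at most $\|x\|/(hnQ)^s$.
\end{proof}

We can now prove Theorem~\ref{thm:simulation}.

\begin{proof}
Apply Lemma~\ref{lem:scanners} at the root.
Since $(hnQ)^h=T^h(1+1/h)^{-h}\ge T^h/3$, the least weight $\mu$ of an input accepted by all $n$ scanners satisfies $T^h\omega/3\le\mu\le T^h\omega$.
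Lemma~\ref{lem:words} then gives the inequalities, with $\kappa=MT^h$.
The scanners have length $T^hR$ and width at most $2T^h$, and their construction takes time polynomial in these quantities.
\end{proof}

\section{From $\LTL(\F,\wedge)$ to $\LTL(\F,\X,\wedge,\vee)$, with one positive word}
\label{sec:one}

In this section $\LL$ is any existential fragment, and samples have a single positive word.

\subsection*{Normalisation}

Let $u$ be a word and $I$ a set of positions of $u$ containing $1$.
An \emph{embedding} of $I$ in a word $z$ is a non-decreasing map $\theta:I\to[1,|z|]$ such that $\theta(1)=1$ and $z(\theta(i))=u(i)$ for all $i\in I$.
If $\LL$ contains $\X$, we require in addition that $\theta$ is increasing and that $\theta(i+1)=\theta(i)+1$ whenever $i,i+1\in I$.
The following lemma is a variant of the normalisation lemmas of~\cite{FL21,MFL}.

\begin{lemma}\label{lem:normalisation}
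\hfill
\begin{enumerate}
\item If $u$ satisfies $\phi\in\LL$, then there is a set $I$ with $|I|\le|\phi|$ such that every word in which $I$ embeds satisfies $\phi$.
\item For every $I$ there is a formula $\phi_I\in\LL$ of size at most $4|I|-3$ which is satisfied exactly by the words in which $I$ embeds.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item we go down the syntax tree and attach to nodes positions of $u$ at which they hold.
The root gets position $1$.
A conjunction passes its position to both children, and a disjunction passes it to one child which holds there.
A node $\X\psi$ passes on the next position, and a node $\F\psi$ passes on a position witnessing it.
Let $I$ be the set of positions used, and let $\theta$ embed $I$ in $z$.
By induction from the leaves, a node which received position $i$ holds in $z$ at $\theta(i)$.

For the second item, write $I=\set{i_1<\dots<i_m}$ and take
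\[
\phi_I=u(i_1)\wedge O_1\big(u(i_2)\wedge O_2(\cdots\wedge O_{m-1}\,u(i_m))\big).
\]
If $\LL$ does not contain $\X$ then every $O_s$ is $\F$.
Otherwise $O_s$ is $\X$ if $i_{s+1}=i_s+1$, and $\X\F$ if not.
\end{proof}

The next lemma transfers lower bounds from subwords to formulas.

\begin{lemma}\label{lem:transfer}
Given binary words $u,v_1,\dots,v_n$ with $\sw<\infty$, one can compute in polynomial time a sample over the small alphabet of $\LL$, with one positive word and $n$ negative words, such that $\sw\le\opt\le17\,\sw$.
\end{lemma}

\begin{proof}
In both cases below we define an encoding $z\mapsto\widehat z$, and the sample is $\widehat u,\widehat v_1,\dots,\widehat v_n$.
Call a subword of $u$ which is a subword of no $v_j$ a \emph{solution}.
Solutions are non-empty.

\vskip1em
\emph{Without $\X$.}
To obtain $\widehat z$, replace $0$ by $ac$ and $1$ by $bc$, and add $c$ in front.

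Given a solution $w$, let $I$ be an occurrence of $\widehat w$ in $\widehat u$ starting at position $1$.
Consecutive letters of $\widehat w$ differ, so an embedding of $I$ in $\widehat v_j$ would be increasing, and erasing the letters $c$ would give $w\preceq v_j$.
Hence $\phi_I$ is separating, and its size is at most $8|w|+1$.

Conversely, let $\phi$ be separating and let $I$ be given by Lemma~\ref{lem:normalisation}.
The letters of $u$ whose encodings meet $I$ form a word $w$ of length at most $|\phi|$.
If $w\preceq v_j$ then $I$ embeds in $\widehat v_j$, which is impossible.
So $w$ is a solution.

\vskip1em
\emph{With $\X$.}
Let $P=|u|+1$.
To obtain $\widehat z$, replace $0$ by $ba^P$ and $1$ by $bba^P$, and add $a^P$ in front.
The letters of $z$ correspond to the runs of $b$ in $\widehat z$.

Given a solution $w$ and an occurrence of it in $u$, let $I$ consist of position $1$, the corresponding runs of $b$, and the two neighbours of each of these runs.
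An embedding of $I$ sends these runs, in order, onto distinct runs of the same lengths.
So $I$ embeds in no $\widehat v_j$, and $\phi_I$ is separating, of size at most $16|w|+1$.

Conversely, let $\phi$ be separating.
As $\sw\le|u|$ we may assume $|\phi|<P$.
Let $I$ be given by Lemma~\ref{lem:normalisation}, so $|I|<P$.
Call a run of $b$ in $\widehat u$ marked if it meets $I$.
The marked runs spell a subword $w$ of $u$ of length at most $|\phi|$.
Assume towards a contradiction that $w\preceq v_j$; we construct an embedding of $I$ in $\widehat v_j$.

Send the marked runs onto the runs given by an occurrence of $w$ in $v_j$.
Removing the marked runs cuts $\widehat u$ into gaps, each of length at least $P$.
So no gap is contained in $I$, and the positions of $I$ in a gap all carry the letter $a$.
Consider one gap.
If it is followed by a marked run, take the longest suffix of the gap contained in $I$, possibly empty, and place it immediately before the image of that run.
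Place the other positions of $I$ in the gap consecutively, starting immediately after the image of the preceding marked run, or at position $1$ for the first gap.
The corresponding gap of $\widehat v_j$ begins with $a^P$ and ends with $a^P$, and we place fewer than $P$ positions in it.
Hence the map is increasing and preserves letters.
It fixes position $1$ and preserves adjacency by construction.
So $\widehat v_j$ satisfies $\phi$, a contradiction, and $w$ is a solution.
\end{proof}

\subsection*{An approximation algorithm}

The upper bound comes from running the dynamic programme of~\cite{FL21} on groups of negative words.

\begin{theorem}\label{thm:algorithm}
There is an algorithm for learning $\LL$ with one positive word which, given $r\ge1$, has ratio $4\lceil n/r\rceil$ and runs in time $n\cdot(\ell+1)^{r+O(1)}$.
\end{theorem}

\begin{proof}
Split the negative words into $\lceil n/r\rceil$ groups of size at most $r$.
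For each group we compute a smallest set $I$ which embeds in no word of the group.
By Lemma~\ref{lem:normalisation} we have $|I|\le\opt$, so the conjunction of the formulas $\phi_I$ is separating and has size at most $4\lceil n/r\rceil\cdot\opt$.

To compute $I$, view it as a sequence of pieces: single positions if $\LL$ does not contain $\X$, and maximal intervals otherwise.
Whether $I$ embeds in a word is decided greedily, by placing the first piece at position $1$ and each further piece as early as possible.
After some pieces have been chosen, it is enough to remember the last chosen position of $u$ and, for each word of the group, either its image or the fact that the placement has failed.
This gives at most $(\ell+1)^{r+1}$ states, with at most $\ell^2$ transitions out of each, weighted by the length of the new piece.
We look for a shortest path to a state in which all placements have failed.
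\end{proof}

\subsection*{Hardness results}

\begin{theorem}\label{thm:main}
Consider the problem of learning an existential fragment over its small alphabet, with one positive word.
Let $f,g,\rho$ be computable functions.
\begin{enumerate}
\item If $\rho(n)=o(n)$, then no algorithm has ratio $\rho(n)$ and running time $f(n)\cdot\ell^{O(1)}$, unless $\FPT=\Wone$.
\item No algorithm, given $r$, has ratio $n/r+g(r)$ and running time $f(n,r)\cdot\ell^{o(r/\log^2r)}$, unless ETH fails.
\item For every $\varepsilon\in(0,1)$, no polynomial time algorithm has ratio $2^{(\log N)^{1-\varepsilon}}$, unless $\PP=\NP$.
\end{enumerate}
\end{theorem}

The first item matches Theorem~\ref{thm:algorithm}.
One should not expect it to follow from $\NP$-hardness, because taking $r=\lceil\log n\rceil$ achieves the ratio $O(n/\log n)$ in quasi-polynomial time.

We reduce from two problems.
An instance of \emph{binary constraint satisfaction} has variables ranging over $[0,d-1]$ and $k$ constraints, each listing the allowed values of a pair of variables.
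The question is whether all constraints can be satisfied.
The clique problem is a special case.

\begin{theorem}[\cite{DF95,Mar10}]\label{thm:csp}
Binary constraint satisfaction parameterised by $k$ is $\Wone$-hard.
Under ETH it has no algorithm running in time $f(k)\cdot d^{o(k/\log k)}$.
\end{theorem}

\begin{theorem}[\cite{DS04}]\label{thm:mmsa}
Let $\varepsilon\in(0,1)$.
Given a conjunction of disjunctions of conjunctions of Boolean variables, of total size $s$, it is $\NP$-hard to approximate within $2^{(\log s)^{1-\varepsilon}}$ the least number of true variables in a satisfying assignment.
\end{theorem}

We need to create a linear gap from Theorem~\ref{thm:csp}, which has none.
Checking consistency through short fingerprints is a known way of creating gaps in parameterised complexity~\cite{KLM19}.
The difficulty here is that $k$ lists of $K$ labels can be combined in $K^k$ ways, whereas we need the number of checks they pass to be linear in $K$.
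The next lemma obtains this by a general position argument, of the kind used in matroid theory~\cite{Lov77}.

\begin{lemma}\label{lem:generic}
Given a linear subspace $Z$ of $(\Q^m)^k$ and an integer $n$, one can compute integer vectors $\xi_1,\dots,\xi_n\in Z^\perp$ with the following property.
Let $\Lambda_1,\dots,\Lambda_k\subseteq\Q^m$ be finite sets whose product is disjoint from $Z$.
Then there are at most $m\sum_i|\Lambda_i|$ indices $j$ such that $\scal{\xi_j}{z}=0$ for some $z\in\Lambda_1\times\dots\times\Lambda_k$.
\end{lemma}

\begin{proof}
Let $E=(\Q^m)^{[1,k]\times[1,n]}$, whose elements we view as $k$ lists of $n$ slots each.
A \emph{selector} is a map $\sigma:[1,k]\to[1,n]$.
For $\xi\in(\Q^m)^k$, let $\xi[\sigma]\in E$ have the $i$-th component of $\xi$ in slot $(i,\sigma(i))$ for each $i$, and zero in all other slots.

We choose the vectors one by one.
Suppose that $\xi_1,\dots,\xi_{j-1}$ are fixed.
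Consider all subspaces $U\subseteq E$ spanned by a set, possibly empty, of vectors $\xi_{j'}[\sigma']$ with $j'<j$.
For each such $U$ and each selector $\sigma$, let
\[
V(U,\sigma)=\set{\xi\in Z^\perp:\xi[\sigma]\in U}.
\]
These are finitely many subspaces of $Z^\perp$.
We let $\xi_j$ be an integer vector of $Z^\perp$ which lies in none of those that are different from $Z^\perp$.
It exists because a vector space over $\Q$ is not a finite union of proper subspaces, and it can be found by enumeration.

\vskip1em
Now fix $\Lambda_1,\dots,\Lambda_k$, let $J$ be the set of indices to be counted, and for $j\in J$ fix a tuple $z_j$ in the product with $\scal{\xi_j}{z_j}=0$.
After discarding the elements which occur in no $z_j$, each $\Lambda_i$ has at most $n$ elements.
Let $\zeta\in E$ store $\Lambda_i$ in the first $|\Lambda_i|$ slots of list $i$, and zero elsewhere.
Let $\sigma_j$ select the components of $z_j$ among these slots.
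Then
\[
\scal{\xi[\sigma_j]}{\zeta}=\scal{\xi}{z_j}\qquad\text{for all }\xi.
\]
In particular the vectors $\xi_j[\sigma_j]$, for $j\in J$, are orthogonal to $\zeta$.

We claim that they are linearly independent.
Otherwise some $\xi_j[\sigma_j]$ lies in the span $U$ of the earlier ones.
Then $\xi_j\in V(U,\sigma_j)$, and the choice of $\xi_j$ forces $V(U,\sigma_j)=Z^\perp$.
As $U$ is orthogonal to $\zeta$, we get $\scal{\xi}{z_j}=0$ for every $\xi\in Z^\perp$.
So $z_j\in Z$, contrary to the assumption.

These $|J|$ independent vectors vanish outside the slots storing the sets $\Lambda_i$, and these slots account for $m\sum_i|\Lambda_i|$ coordinates.
\end{proof}

We can now prove Theorem~\ref{thm:main}.
To keep the words short we split numbers into digits, as in~\cite{ALW14}, and verify sums by recursive halving, as in Savitch's theorem.

\begin{proof}
Take an instance of binary constraint satisfaction, and an integer $n$ to be fixed later.
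We may assume that every constraint allows some pair.
By repeating constraints, which at most doubles their number, we may also assume that $k=2^h$ with $h\ge1$.

Write each value with $h$ digits in base $D=\lceil d^{1/h}\rceil$.
The pairs allowed by constraint $i$ then form a set $R_i\subseteq[0,D-1]^{2h}$.
Let $Z\subseteq(\Q^{2h})^k$ be the subspace in which any two occurrences of the same variable carry the same $h$ coordinates.
The instance is satisfiable if and only if $R_1\times\dots\times R_k$ meets $Z$.

Let $\xi_1,\dots,\xi_n$ be given by Lemma~\ref{lem:generic} with $m=2h$, and write $\xi_j=(\xi_{j,1},\dots,\xi_{j,k})$.
For each $k$ there are finitely many possible subspaces $Z$, independently of $d$.
So the entries of these vectors, and the time needed to find them, are bounded by a computable function of $k$ and $n$.
Let $H=D\cdot\max_j\|\xi_j\|_1$.

\vskip1em
We use the complete binary tree of height $h$, in which leaf $i$ has the set of labels $R_i$.
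For a node $\nu$ and an integer $s$ we define a test $\tau_j(\nu,s)$.
At leaf $i$ it is the set $\set{z\in R_i:\scal{\xi_{j,i}}{z}=s}$.
At a node with children $\nu_0$ and $\nu_1$ it is
\[
\bigvee_{s'\in[-H,H]}\tau_j(\nu_0,s')\wedge\tau_j(\nu_1,s-s').
\]
All partial sums of $\sum_i\scal{\xi_{j,i}}{z_i}$, for $z_i\in R_i$, lie in $[-H,H]$.
By induction, $\Lambda$ satisfies $\tau_j(\nu,s)$ if and only if one can pick $z_i\in\Lambda_i$ at each leaf below $\nu$ so that the numbers $\scal{\xi_{j,i}}{z_i}$ add up to $s$.

Consider the system of the $n$ tests $\tau_j(\mathrm{root},0)$, with $Q=2H+1$.
Clearly $\omega\ge1$.
If the instance is satisfiable, then a tuple in $Z$ is orthogonal to every $\xi_j$, so $\omega\le k$.
If it is not, Lemma~\ref{lem:generic} gives $\omega\ge n/(2h)$.
When $\omega=\infty$ we reject the instance directly.
Otherwise Theorem~\ref{thm:simulation} and Lemma~\ref{lem:transfer} yield a sample and an integer $\kappa$ with
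\begin{equation}\label{eq:scaling}
\kappa\,\omega/3\ \le\ \opt\ \le\ 34\,\kappa\,\omega.
\end{equation}
Thus $\opt\le34\kappa k$ for satisfiable instances, and $\opt\ge\kappa n/(6h)$ for the others.
Any algorithm whose ratio is less than
\[
\frac{n}{204\,kh}
\]
distinguishes the two cases.
Since $D^h\le2^hd$ and $R\le kd^2$, the time to build the sample, and hence $\ell$, is at most $f_0(k,n)\cdot d^{\gamma}$, for a computable function $f_0$ and an absolute constant $\gamma$.

\vskip1em
For the first item, we compute from $k$ an integer $n$ such that $\rho(n)<n/(204kh)$.
The learning algorithm then solves binary constraint satisfaction in time $f_1(k)\cdot d^{O(1)}$ with $f_1$ computable, so $\FPT=\Wone$ by Theorem~\ref{thm:csp}.

For the second item, we may assume that $g$ takes positive integer values.
Let $r=500kh$ and $n=r\cdot g(r)$.
The ratio is then $2n/r<n/(204kh)$.
Since $r/\log^2r=\Theta(k/\log k)$, the total running time is $f_1(k)\cdot d^{o(k/\log k)}$, so ETH fails by Theorem~\ref{thm:csp}.

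For the third item, observe that a formula as in Theorem~\ref{thm:mmsa} is a system on a tree of height $1$.
There is one leaf for each variable, with a single label.
A conjunction of variables becomes the term which has the test $R_i$ at these variables and $\top$ at the others.
Then $\omega$ is the least number of true variables.
Theorem~\ref{thm:simulation} and Lemma~\ref{lem:transfer} produce in polynomial time a sample satisfying~\eqref{eq:scaling}, with $N\le s^{O(1)}$.
The learning algorithm therefore approximates $\omega$ within $102\cdot2^{(\log N)^{1-\varepsilon}}$, which is at most $2^{(\log s)^{1-\varepsilon/2}}$ for large $s$.
\end{proof}

\section{$\LTL(\F,\wedge)$ with two positive words}
\label{sec:two}

With two positive words the ratio $O(n)$ is still achievable in polynomial time~\cite{FL21}.
Here we obtain a nearly matching bound assuming only $\PP\neq\NP$, and even in terms of the size of the whole input.

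\begin{theorem}\label{thm:two}
For every $\varepsilon\in(0,1)$, no polynomial time algorithm for learning $\LTL(\F,\wedge)$ has ratio $N^{1-\varepsilon}$ unless $\PP=\NP$, even for two positive words over $\set{a,b,c}$.
\end{theorem}

\subsection*{Normalisation}

We use the characterisation of $\LTL(\F,\wedge)$ from~\cite{FL21}, and recall its proof in order to count the conditions.

\begin{lemma}\label{lem:conditions}
A satisfiable formula $\phi\in\LTL(\F,\wedge)$ is equivalent to a conjunction of at most $|\phi|$ conditions, each of the form ``the first letter is $e$'' or ``$x$ is a subword''.
\end{lemma}

\begin{proof}
We use induction on $\phi$; letters and conjunctions are immediate.
Let $\phi=\F\psi$.
If $\psi$ has no condition on the first letter, then $\phi$ is equivalent to $\psi$.
Otherwise all such conditions name the same letter $e$, and $\phi$ holds if and only if $e$ occurs and $\psi$ holds at its first occurrence.
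So we replace these conditions by ``$e$ is a subword'', and we replace by $ex$ each required subword $x$ which does not start with $e$.
\end{proof}

Two positive words can force each required subword to describe a consistent assignment.
Let
\[
u_1=(bbabaa)^m\qquad\text{and}\qquad u_2=(bbbaaa)^m.
\]
For a partial assignment $\pi\in\set{0,1,*}^m$, let $y_\pi$ be obtained from $\pi$ by replacing $0$ with $bbaaa$, $1$ with $bbbaa$, and $*$ with $bbaa$.
Then $y_\pi$ is a subword of both $u_1$ and $u_2$, and $y_\pi\preceq y_{\pi'}$ whenever $\pi'$ extends $\pi$.

\begin{lemma}\label{lem:compatible}
If $y_\pi$ and $y_{\pi'}$ are subwords of a common subword $w$ of $u_1$ and $u_2$, then there is no $i$ with $\pi(i)=0$ and $\pi'(i)=1$.
\end{lemma}

\begin{proof}
The words $y_\pi$, $y_{\pi'}$ and $u_2$ have $2m$ runs.
So $w$ has $2m$ runs, each at least as long as the corresponding runs of $y_\pi$ and $y_{\pi'}$.
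If such an $i$ existed, then $(bbaa)^{i-1}\,bbbaaa\,(bbaa)^{m-i}$ would be a subword of $w$, hence of $u_1$.

Match this word greedily in an infinite sequence of blocks $bbabaa$.
For $s<i$, its factor number $s$ ends on the fifth letter of block $s$.
The factor $bbbaaa$ ends on the third letter of block $i+1$.
For $s>i$, factor number $s$ ends on the fifth letter of block $s+1$.
So $m$ blocks are not enough, a contradiction.
\end{proof}

\subsection*{Hardness result}

We reduce from graph colouring, in the tradition of Pitt and Valiant~\cite{PV88}.
A graph product makes the lengths of the words negligible; products were used for a similar purpose for automata in~\cite{CLN14}.

\begin{theorem}[\cite{Zuc07}]\label{thm:colouring}
For every $\varepsilon>0$, it is $\NP$-hard to approximate the chromatic number of a graph with $q$ vertices within $q^{1-\varepsilon}$.
\end{theorem}

We can now prove Theorem~\ref{thm:two}.

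\begin{proof}
Let $t=\lceil18/\varepsilon\rceil$.
Consider a graph with vertices $[1,q]$, a non-empty set of edges $E$, and chromatic number $\chi$.
We use $m=t|E|$ Boolean variables, indexed by $[1,t]\times E$.
A tuple $\tau\in[1,q]^t$ defines a partial assignment $\pi(\tau)$: the variable $(s,\set{i<i'})$ gets the value $0$ if $\tau_s=i$, the value $1$ if $\tau_s=i'$, and $*$ otherwise.
Two tuples give opposite values to some variable if and only if they are adjacent in some coordinate.

For a word $z$ over $\set{a,b}$, let $\widehat z$ be obtained by inserting $c$ in front and after every letter.
The positive words are $\widehat u_1$ and $\widehat u_2$, of length $P=12m+1$.
Let $K_a=(bc)^P$ and $K_b=(ac)^P$.
For each tuple $\tau$, writing $y=y_{\pi(\tau)}$ and $p=|y|$, we include the negative word
\[
v_\tau=c\ K_{y(1)}\,y(1)\ K_{y(2)}\,y(2)\cdots K_{y(p-1)}\,y(p-1)\ K_{y(p)}.
\]
Greedy matching shows that $y\not\preceq v_\tau$.
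Conversely, let $x$ have length at most $P$ and satisfy $y\not\preceq x$.
The greedy matching of $y$ in $x$ matches fewer than $p$ letters, and these cut $x$ into factors, the $s$-th of which avoids $y(s)$ and is thus a subword of $K_{y(s)}$.
So $x\preceq v_\tau$.
We have shown that for $|x|\le P$,
\begin{equation}\label{eq:avoid}
x\not\preceq v_\tau\iff y_{\pi(\tau)}\preceq x.
\end{equation}
There are $q^t$ negative words of length $O(m^2)$, so $N=O(q^{t+4})$.

\vskip1em
We first bound $\opt$ from above.
Fix a colouring with $\chi$ colours.
For each product of $t$ colour classes, the partial assignments of its tuples have a common extension $\pi$.
The word $x=\widehat{y_\pi}$ is a subword of both positive words, and by~\eqref{eq:avoid} it is not a subword of $v_\tau$ for any $\tau$ in the product.
Consecutive letters of $x$ differ, so the formula $\F(x(1)\wedge\F(x(2)\wedge\cdots))$, of size $3|x|-1$, states that $x$ is a subword.
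The conjunction of these formulas is separating, so $\opt\le3P\chi^t$.

Next we bound $\opt$ from below.
Apply Lemma~\ref{lem:conditions} to a smallest separating formula.
All words of the sample start with $c$, so we obtain at most $\opt$ common subwords $x$ of $\widehat u_1$ and $\widehat u_2$ such that each $v_\tau$ fails to contain one of them.
Fix such an $x$.
Erasing its letters $c$ gives a common subword of $u_1$ and $u_2$.
By~\eqref{eq:avoid} and Lemma~\ref{lem:compatible}, no two tuples $\tau$ with $x\not\preceq v_\tau$ are adjacent in any coordinate.
Hence $[1,q]^t$ is covered by at most $\opt$ products of independent sets.

For every non-empty set $U$ of vertices, one of these products contains at least $|U|^t/\opt$ tuples of $U^t$.
So $U$ contains an independent set of size at least $|U|/\opt^{1/t}$.
Removing such sets repeatedly colours the graph with at most $(1+\ln q)\,\opt^{1/t}$ colours.

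\vskip1em
Suppose that an algorithm returns a separating formula $\phi$ with $|\phi|\le N^{1-\varepsilon}\cdot\opt$.
The two bounds give
\[
\chi\ \le\ (1+\ln q)\,|\phi|^{1/t}\ \le\ (1+\ln q)\,(3PN^{1-\varepsilon})^{1/t}\,\chi\ =\ O(q^{1-\varepsilon+6/t}\log q)\cdot\chi.
\]
Since $6/t\le\varepsilon/3$, this approximates $\chi$ within $q^{1-\varepsilon/2}$ for large $q$, and Theorem~\ref{thm:colouring} concludes the proof.
\end{proof}

\section{Dual results and open problems}
\label{sec:conclusions}

Negating a formula without $\X$ exchanges $\F$ with $\G$ and $\wedge$ with $\vee$.
Over three letters a negated letter is a disjunction of two letters.
So negation maps $\LTL(\F,\wedge)$ into $\LTL(\G,\vee)$, and $\LTL(\G,\wedge,\vee)$ into $\LTL(\F,\wedge,\vee)$, multiplying sizes by at most $3$.
Our reductions build the same samples for $\LTL(\F,\wedge)$ and $\LTL(\F,\wedge,\vee)$.
After exchanging positive and negative words, \eqref{eq:scaling} therefore holds for $\LTL(\G,\vee)$ and $\LTL(\G,\wedge,\vee)$ up to a factor $3$ on each side.
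It follows that Theorem~\ref{thm:main} applies to these two fragments, with $n$ positive words and one negative word.

\vskip1em
For one positive word we have located the threshold in terms of $n$.
In terms of $N$ our bound is subpolynomial, in contrast with Theorem~\ref{thm:two}.

\begin{open}
With one positive word, is $\LTL(\F,\wedge)$ learning $\NP$-hard to approximate within $N^{\delta}$ for some $\delta>0$?
\end{open}

The exponents in Theorems~\ref{thm:algorithm} and~\ref{thm:main} differ by a factor $\log^2r$.
One logarithm comes from Theorem~\ref{thm:csp}, and the other from the height of the tree of tests.

\begin{open}
Can the ratio $n/r+O(1)$ be achieved in time $f(n,r)\cdot\ell^{o(r)}$?
\end{open}

\begin{thebibliography}{FKR{+}23}

\bibitem[ALW14]{ALW14}
A.~Abboud, K.~Lewi, and R.~Williams.
Losing weight by gaining edges.
In \emph{ESA}, 2014.

\bibitem[BNR24]{BNR24}
B.~Bordais, D.~Neider, and R.~Roy.
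The complexity of learning temporal properties.
arXiv:2408.04486, 2024.

\bibitem[CLN14]{CLN14}
P.~Chalermsook, B.~Laekhanukit, and D.~Nanongkai.
Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs.
In \emph{FOCS}, 2014.

\bibitem[DF95]{DF95}
R.~G. Downey and M.~R. Fellows.
Fixed-parameter tractability and completeness II: on completeness for W[1].
\emph{Theoretical Computer Science}, 141:109--131, 1995.

\bibitem[DS04]{DS04}
I.~Dinur and S.~Safra.
On the hardness of approximating label-cover.
\emph{Information Processing Letters}, 89(5):247--254, 2004.

\bibitem[FKR{+}23]{FKR23}
M.~Fortin, B.~Konev, V.~Ryzhikov, Y.~Savateev, F.~Wolter, and M.~Zakharyaschev.
Reverse engineering of temporal queries mediated by LTL ontologies.
In \emph{IJCAI}, 2023. arXiv:2305.01248.

\bibitem[FL21]{FL21}
N.~Fijalkow and G.~Lagarde.
The complexity of learning linear temporal formulas from examples.
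In \emph{ICGI}, 2021. arXiv:2102.00876.

\bibitem[Fra96]{Fra96}
C.~B. Fraser.
Consistent subsequences and supersequences.
\emph{Theoretical Computer Science}, 165(2):233--246, 1996.

\bibitem[KLM19]{KLM19}
Karthik~C.~S., B.~Laekhanukit, and P.~Manurangsi.
On the parameterized complexity of approximating dominating set.
\emph{Journal of the ACM}, 66(5), 2019.

\bibitem[Lov77]{Lov77}
L.~Lov\'asz.
Flats in matroids and geometric graphs.
In \emph{Combinatorial Surveys}. Academic Press, 1977.

\bibitem[Mar10]{Mar10}
D.~Marx.
Can you beat treewidth?
\emph{Theory of Computing}, 6:85--112, 2010.

\bibitem[MFL]{MFL}
C.~Mascle, N.~Fijalkow, and G.~Lagarde.
Learning temporal formulas from examples is hard.
arXiv:2312.16336, revised version.

\bibitem[PV88]{PV88}
L.~Pitt and L.~G. Valiant.
Computational limitations on learning from examples.
\emph{Journal of the ACM}, 35(4):965--984, 1988.

\bibitem[PW93]{PW93}
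L.~Pitt and M.~K. Warmuth.
The minimum consistent DFA problem cannot be approximated within any polynomial.
\emph{Journal of the ACM}, 40(1):95--142, 1993.

\bibitem[Zuc07]{Zuc07}
D.~Zuckerman.
Linear degree extractors and the inapproximability of max clique and chromatic number.
\emph{Theory of Computing}, 3:103--128, 2007.

\end{thebibliography}

\end{document}
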